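# Band-limited baseline drift rules out uniform root-T Granger causality detection in binned logistic spiking networks

Claude

*Autonomous unpublished manuscript*

Likelihood-based Granger causality (GC) tests for spike trains detect links of strength $T^{-1/2}$ from $T$ time bins, and their adaptive versions aim to keep this sensitivity while firing rates change. We show that no test can keep it uniformly over smooth changes. We study two neurons in the binned logistic point process model, with baseline log-odds that drift as unknown sequences of bandwidth at most $B$ and amplitude at most $A$. For all $B,A>0$ there is a $c>0$ such that, at every base firing probability, links of strength $T^{-1/2+c}$ are asymptotically undetectable in the worst case over the drifts. For every $\gamma>0$, the same holds at strength $T^{-\gamma}$ once the base firing probability is below a constant depending on $B$, $A$, $\gamma$, and the history length $L$. The links nevertheless remain identifiable when $B<2\pi/(L+1)$, where a strength of order $1/\log T$ suffices. The proofs show that binary spiking and the logistic link allow a random slow input to imitate fine spike timing with high precision.

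Granger causality | point processes | nonstationarity | latent common input | minimax lower bounds

> **Significance.** Slow fluctuations in excitability can make unconnected neurons appear to interact. A natural hope is that they can be separated from fast interactions at a modest cost in data. We prove that, in the standard binned logistic model, the worst-case cost changes the exponent in the relation between link strength and recording length. This holds however narrow the band of the fluctuations and however small their amplitude, and it applies to every inference method.

Point process models are a standard tool for inferring directed interactions from spike trains (1, 2). Sheikhattar et al. (3) extended this approach to changing networks. Their adaptive GC (AGC) statistic is a de-biased deviance computed with a forgetting factor $\beta$. Their Theorem S1 states, under technical conditions, that it is asymptotically chi-squared in the absence of a link. For links of order $N^{-1/2}$, where $N=(1+\beta)/(1-\beta)$, it is asymptotically noncentral chi-squared. These limits yield a Youden $J$-statistic for each link. The authors also report numerical robustness to latent common inputs, which they attribute partly to their dynamic modeling. We ask how much of this robustness any method can guarantee.

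Slow shared modulation has long been known to confound spike train correlations (4, 5), and earlier work addresses it in three ways. First, one can estimate it. Chen et al. (6) quantify the bias that it causes in Hawkes models and propose a correction. Second, one can work on a time scale over which it is constant or nearly so. Jitter tests are exact when the baselines are constant on known windows (7), and Mossel and Sridhar (8) recover the graphs of nonstationary Hawkes processes. Without assumptions on the time scale, rate and timing are not identifiable (9).

Third, one can eliminate it algebraically. In two-period binary panels with fixed effects, the logistic link is the exceptional one that allows root-$n$ inference (10). Polynomial trends can also be eliminated from logit models, using weight vectors with entries in $\{-1,0,1\}$ (11). No finite weight vector annihilates an entire frequency band, but one might expect approximate elimination to suffice. Indeed, for Gaussian signals with additive baselines, a high-pass filter removes band-limited drift.

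In this paper, we prove that no form of approximate elimination preserves the rate $T^{-1/2}$ in the model of ref. 3. The loss is a power of $T$ at every firing probability. As firing becomes sparse, the best attainable exponent tends to zero. We know of no earlier lower bound beyond the parametric rate for drift of this smoothness. Complete proofs are given in the *SI Appendix*.

## Theory and Constructions

**Preliminaries and Notations.** A source train $y_t$ and a target train $x_t$, both binary, are observed for $1\le t\le T$. We set $y_t=0$ for $t\le0$. Given the past, the two neurons fire independently with probabilities

$$
\lambda^y_t=\operatorname{logit}^{-1}(\operatorname{logit}p+\chi_t),\qquad
\lambda^x_t=\operatorname{logit}^{-1}\Big(\operatorname{logit}p+\psi_t+\sum_{i=1}^L\omega_i y_{t-i}\Big). \tag{1}
$$

Here $p\in(0,1)$ is the base firing probability and $\omega\in\mathbb R^L$ is the cross-history vector. A GC link is present when $\omega\ne0$.

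The drifts $\psi,\chi$ are unknown members of $\mathcal D(B,A)$. This is the set of real sequences on $\mathbb Z$ that are bounded by $A>0$ and have Fourier spectrum in $[-B,B]$, where $0<B<\pi$. The quantities $B,A,p,L$ are known and fixed as $T\to\infty$. The largest $J$-statistic that a test $\varphi\in[0,1]$ can guarantee is

$$
J_T^*(\omega):=\sup_\varphi\Big\{\inf_{\psi,\chi}\mathbb E_{\omega,\psi,\chi}\,\varphi-\sup_{\psi,\chi}\mathbb E_{0,\psi,\chi}\,\varphi\Big\}. \tag{2}
$$

The test may depend on $\omega$. If $J_T^*\to0$, every test has worst-case power at most its worst-case false alarm rate plus $o(1)$.

**Limits on the J-Statistic.** Our two main results are as follows.

**Theorem 1 (every firing probability).** *For all $B$ and $A$ there is a $c=c(B,A)>0$ such that, for all $p\in(0,1)$ and $L\ge1$,*

$$\sup_{\|\omega\|_1\le T^{-1/2+c}}J_T^*(\omega)\to0 .$$

**Theorem 2 (sparse firing).** *For all $B,A,L$ and $\gamma>0$ there is a $p_0>0$ such that, for every fixed $p\le p_0$,*

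$$\sup_{\|\omega\|_1\le T^{-\gamma}}J_T^*(\omega)\to0 .$$

The next proposition limits how far these bounds can be pushed.

**Proposition 1.**

*i) If $B<2\pi/(L+1)$, there is a $C=C(B,A,p,L)$ such that $J_T^*(\omega)\to1$ uniformly over $C/\log T\le\|\omega\|_1\le1$.*

*ii) There are $b,C>0$, depending only on $A,p,L$, such that $J_T^*(\omega)\ge0.9$ whenever $B\le b$ and $C(T^{-1/2}+e^{-b/B})\le\|\omega\|_1\le b$.*

**Imitating Spike Timing with Slow Drift.** Let $\mathcal B$ be the space of summable sequences whose Fourier series vanish outside $[-B,B]$. For a measure $\mu$ on $\mathcal B$, write $\|\mu\|$ for its total variation and define its transform

$$\mu[x]:=\int e^{\langle\psi,x\rangle}\,d\mu(\psi),\qquad \langle\psi,x\rangle:=\sum_t\psi_tx_t. \tag{3}$$

Convolving measures multiplies their transforms. A random drift multiplies the likelihood of a spike train by such a transform, with $\mu\ge0$. If the score of a link is close to the transform of a *signed* measure, we can place the positive part under the null and the negative part under the alternative. The two hypotheses then nearly coincide, provided that $\|\omega\|_1\|\mu\|$ is small.

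The difficulty is to make $\|\mu\|$ only polynomial in the inverse approximation error. The following two lemmas achieve this. A quantity is called *negligible* if it is $O(\ell^{-n})$ for every $n$.

**Lemma 1.** *Given $B$ and $A$, there are a nonzero, finitely supported integer sequence $Q$ and a constant $C$ with the following property. For every large $\ell$ there is a finitely supported signed measure $\mu$ on real elements of $\mathcal B$, with $\|\mu\|\le\ell^C$, such that*

$$|(Q*x)_0-\mu[x]|\le\ell^{-4}\quad\text{for all }x\in\{0,1\}^{\mathbb Z}.$$

*On its support, $\|\psi\|_\infty\le A/2$, $\|\psi\|_1\le C\log\ell$, and $\sum_{|t|>\sqrt\ell}|\psi_t|$ is uniformly negligible.*

**Lemma 2.** *Let $B\le1$ and $a_t:=\operatorname{sinc}^2(Bt/2m)$, where $\operatorname{sinc}u=\sin u/u$. There is a constant $C_B$, depending only on $B$, with the following property. For all $K\ge1$ and $\epsilon\in(0,1]$ there is a $\kappa\in(0,1]$ such that, for every large integer $m$, some signed measure $\mu$ on real $\psi\in\mathcal B$ with $|\psi_t|\le\epsilon a_t$ satisfies $\|\mu\|\le e^{C_Bm}$ and*

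$$|x_0-\mu[x]|\le e^{-Km}\quad\text{for all binary $x$ with }\langle a,x\rangle\le\kappa m.$$

In Lemma 1, the integer sequence $Q*x$ differs only slightly from its low-pass part, and we cancel the difference to high order. In Lemma 2, the low-order power sums of a sparse train nearly determine the higher ones. The key point there is that $C_B$ does not depend on $K$.

**Relation to Existing Techniques.** Obtaining two priors from a signed measure is a standard device (12). The integer filter comes from Fekete's theorem (13). The qualitative rigidity of finitely valued sequences with a spectral gap is due to Szegő and Helson (see ref. 14). Recovering sparse spikes from low frequencies goes back to Prony (see ref. 15). Our cancellation step resembles probabilistic error cancellation (16) and uses commutator estimates familiar from quantum spin systems (17). What is new here is the quantitative representation by bounded, real, band-limited drifts, and its consequences for testing.

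## Applications

**Adaptive GC Statistics.** Let $\beta\to1$ and $\omega=h/\sqrt N$ for a fixed $h\ne0$. Suppose that the recording has at most $N^{1+2c}$ bins, which is much longer than the effective memory of the filter. Then no statistic can satisfy both of the following uniformly over drifts in $\mathcal D(B,A)$:

*i)* a chi-squared limit under the null;

*ii)* a noncentral chi-squared approximation under the alternative, with the same degrees of freedom and noncentrality bounded away from zero.

Indeed, thresholding such a statistic would give $\liminf J_T^*>0$ at $T=\lfloor N^{1+2c}\rfloor$. This contradicts Theorem 1, since $T^{-1/2+c}\ge N^{-1/2+2c^2}$. The conclusions of Theorem S1 in ref. 3 therefore cannot be extended to band-limited baselines by any choice of de-biasing, weighting, or smoothing.

**Required Recording Length.** Suppose that a fixed positive $J$-statistic is to be guaranteed for a link of strength $\theta\to0$. Theorem 1 requires more than $\theta^{-2-4c}$ bins, compared with the usual order $\theta^{-2}$. For any prescribed $k$, Theorem 2 requires more than $\theta^{-k}$ bins if $p$ is a small enough constant. Both bounds persist in any larger network model that contains Eq. 1 together with additional independent neurons.

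## Discussion and Concluding Remarks

**Summary of Our Contributions.** Piecewise constant baselines are often used as a convenient substitute for slowly varying ones. For weak links, the two assumptions behave differently. Steps on known windows can be conditioned away, whereas band-limited drift changes the detection exponent. The priors in our proofs can be read as slow latent inputs to the two neurons, so the results also limit the immunity to latent input that any GC method can have.

**Limitations of Our Approach.** The lower bounds are asymptotic and take the worst case over drifts under both hypotheses. Our constants $c$ and $p_0$ are very small. By Proposition 1*ii*, narrow-band drift affects the detection rate only for links that are exponentially weak in $1/B$. Our results therefore do not dispute the experimental findings of ref. 3. The proofs use both binning and the logistic link. Finally, we have not determined the exact detection threshold, and we do not know whether it is a power of $T$ at fixed parameters.

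## SI Appendix

### 1. Two Elementary Tools

Throughout, $\mathrm i=\sqrt{-1}$, and $\hat F$ is the Fourier series of a sequence $F$. Decreasing $B$ shrinks the drift class, so we assume $B\le1$ in sections 2–5.

Mix the null laws over one prior on the drifts, and the alternative laws over another. By Eq. 2, $J_T^*$ is at most the total variation distance between the two mixtures.

**Lemma S1.** *For $0<\sigma\le1$, $n\ge1$, and complex $|z|\le1$, there are weights with $\sum_{j=0}^n|w_j|\le(4e/\sigma)^n$ such that, for all real $u$,*

$$\Big|e^{zu}-\sum_{j=0}^n w_je^{j\sigma u/n}\Big|\le e^{|u|}(2e|u|/n)^{n+1}.$$

*Proof.* Interpolate $s\mapsto e^{su}$ at the nodes $j\sigma/n$ and evaluate at $z$. The Lagrange weights satisfy $|w_j|\le(2n/\sigma)^n/(j!(n-j)!)$. By the Hermite–Genocchi formula, the remainder is at most $(2|u|)^{n+1}e^{|u|}/(n+1)!$. Now use $n!\ge(n/e)^n$. ∎

### 2. Proof of Lemma 1

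***Step 1: An integer filter.*** Fekete's theorem (13) states that if a compact subset of $\mathbb C$ is symmetric about the real axis and has logarithmic capacity below one, then some nonzero integer polynomial has modulus below one on it. The arc $\{e^{\mathrm i\xi}:B/2\le|\xi|\le\pi\}$ has capacity $\cos(B/4)$. Taking a power of the polynomial gives a nonzero finite integer sequence $Q_0$ with $|\hat Q_0(\xi)|\le1/2$ for $B/2\le|\xi|\le\pi$.

Fix a real, even $F\in\mathcal B$ such that $\hat F$ is smooth and equals one on $[-B/2,B/2]$. For an integer $n_0$, let $Q$ be the $n_0$-fold convolution power of $Q_0$, and put

$$q=2\|Q\|_1+1,\quad r=\lceil2^{n_0/4}\rceil,\quad \rho=2r+1,\quad \varepsilon=2^{-3n_0/4},\quad d=\pi(1+\log q).$$

The function $(\hat F-1)\hat Q_0^{\,n_0}$ and its derivative are $O(n_02^{-n_0})$. Hence $\|F*Q-Q\|_1=O(n_02^{-n_0})$. Also, $\log q=O(n_0)$ and $F$ decays faster than any power. We can therefore fix $n_0$ so that

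$$\|F*Q-Q\|_1+q\sum_{|u|>r}|F_u|\le\frac\varepsilon2,\qquad \tau:=16d\rho^2\varepsilon\le\frac1{16}. \tag{S1}$$

***Step 2: The low-pass error.*** Let $V$ be the set of integers in $(-q/2,q/2)$, and let $R=\lfloor\ell^{1/4}\rfloor>r$. For an arbitrary $v\in V^{\mathbb Z}$, define

$$\eta_t(v):=\operatorname{clip}\Big(\sum_{|u|\le r}F_uv_{t-u}-v_t\Big)+\sum_{r<|u|\le R}F_uv_{t-u},$$

where clip is the projection onto $[-\varepsilon/2,\varepsilon/2]$. If $v=Q*x$ with $x$ binary, then $v\in V^{\mathbb Z}$, and Eq. S1 shows that the clipping is inactive. In that case

$$\|v+\eta(v)-F*v\|_\infty\ \text{ is negligible.} \tag{S2}$$

For arbitrary $v$, the function $\eta_t$ is a finite sum of terms whose sup norms total at most $\varepsilon$. Each term depends only on a set of at most $\rho$ coordinates, which we take to contain $t$ and which has diameter at most $2R$.

***Step 3: Formal inversion.*** Call a function on $V^{\mathbb Z}$ *local* if it depends on finitely many coordinates. A local function has a unique finite expansion

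$$g(v)=\sum_\alpha c_\alpha e^{\mathrm i\langle\alpha,v\rangle},\qquad \alpha_t\in(2\pi/q)V,$$

which extends it to complex arguments. Let $\partial_t$ denote differentiation of this extension in $v_t$, regarded as an operator on local functions.

Norms of local functions are sup norms over $V^{\mathbb Z}$, and operators carry the induced norm. The matrix of $\partial_t$ has zero diagonal, and its entries at offset $j$ have modulus $\pi/(q|\sin(\pi j/q)|)$. Hence $\|\partial_t\|\le d$. Translation by $w$ in coordinate $t$ is $e^{w\partial_t}$. Thus, if $g$ depends on at most $n$ coordinates,

$$|g(v+w)|\le e^{dn\|w\|_\infty}\|g\|\qquad(v\in V^{\mathbb Z},\ w\text{ complex}). \tag{S3}$$

Define $(G(s)g)(v):=g(v+s\eta(v))$. We regard $G$ as a formal power series in $s$ whose coefficients are operators on local functions. Writing $\eta_u$ also for multiplication by $\eta_u$, we have

$$\dot G=\sum_u\eta_uG\,\partial_u,\qquad G(0)=I.$$

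Define formal series of operators $X_t$ and of local functions $g$ recursively by

$$\mathcal L:=\sum_uX_u\partial_u,\qquad \dot X_t=[X_t,\mathcal L],\quad X_t(0)=\eta_t,\qquad \dot g=-\mathcal Lg,\quad g(0)=v_0. \tag{S4}$$

At each order, the sums over $u$ are finite on any given local function.

Put $Z_t=\eta_tG-GX_t$ and $Y=\sum_uZ_u\partial_u$. Then $\dot G=G\mathcal L+Y$, and so

$$\dot Z_t=Z_t\mathcal L+\eta_tY-YX_t,\qquad Z_t(0)=0.$$

Induction on the order gives $Z_t=0$ for all $t$. Therefore $\dot G=G\mathcal L$, the series $Gg$ has zero derivative, and

$$G(s)g(s)=v_0\quad\text{as formal power series.} \tag{S5}$$

***Step 4: Geometric bounds.*** Let $X_t^{(n)}$ and $g^{(n)}$ be the coefficients of $s^n$. An operator is *supported* on a set if it acts as the identity on all other tensor factors. Operators with disjoint supports commute. By Eq. S4,

$$(n+1)X_t^{(n+1)}=\sum_{i+j=n}\sum_u[X_t^{(i)},X_u^{(j)}\partial_u].$$

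By induction, $X_t^{(n)}$ is a finite sum of terms whose supports contain $t$, have at most $(n+1)\rho$ elements, and have diameter at most $2(n+1)R$. The decompositions for different $t$ are translates of one another. Let $b_n$ be the sum of the norms of the terms.

At most $(i+1)(j+1)\rho^2$ translates of a term of order $j$ overlap a given term of order $i$. Hence

$$(n+1)b_{n+1}\le2d\rho^2\sum_{i+j=n}(i+1)b_i\,(j+1)b_j.$$

For $\tilde b_n=(n+1)b_n$, this gives $\tilde b_{n+1}\le4d\rho^2\sum_{i+j=n}\tilde b_i\tilde b_j$, with $\tilde b_0\le\varepsilon$. The $n$th Catalan number is at most $4^n$, so $b_n\le\tilde b_n\le\varepsilon\tau^n$.

Similarly, $g^{(n)}$ is a sum of functions, each depending on at most $(n+1)\rho$ coordinates in $[-2nR,2nR]$. Let $b_n'$ be the sum of their norms, so that $b'_0\le q$. Since $\partial_u$ annihilates functions that do not depend on $v_u$,

$$(n+1)b'_{n+1}\le d\rho\sum_{i+j=n}(i+1)b_i'b_j.$$

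It follows that $b'_{n+1}\le\sum_{i\le n}b'_i\tau^{n+1-i}$, and hence $b_n'\le q(2\tau)^n$.

Fix $v\in V^{\mathbb Z}$ and $k=\lceil5\log_2\ell\rceil$. By Eq. S5, the entire function

$$s\longmapsto\sum_{n\le k}s^ng^{(n)}(v+s\eta(v))-v_0$$

vanishes to order $k+1$ at zero. By Eqs. S1 and S3, its modulus on $|s|=2$ is at most

$$\frac q2+q\sum_{n\ge0}(4\tau)^ne^{2d\varepsilon\rho(n+1)}\le2q.$$

Schwarz's lemma now shows that $g^*:=\sum_{n\le k}g^{(n)}$ satisfies

$$|g^*(v+\eta(v))-v_0|\le q2^{-k}\le q\ell^{-5}. \tag{S6}$$

***Step 5: Passage to small real drifts.*** In the Fourier expansion of $g^*$, each $\alpha$ has at most $(k+1)\rho$ nonzero entries, all in $[-2kR,2kR]$. Moreover,

$$\sum_\alpha|c_\alpha|\le2q^{1+(k+1)\rho}=\ell^{O(1)}.$$

Take $v=Q*x$. By Eq. S2, replacing $v+\eta(v)$ with $F*v$ in Eq. S6 adds a negligible error.

Define $\psi_\alpha$ by $\langle\psi_\alpha,x\rangle=\langle\alpha,F*Q*x\rangle$, and let $M=\pi\|F*Q\|_1$. Then $\psi_\alpha$ is a real element of $\mathcal B$, with $\|\psi_\alpha\|_\infty\le M$ and $\|\psi_\alpha\|_1\le M(k+1)\rho$. Its mass beyond $\sqrt\ell$ is negligible, because $kR=o(\sqrt\ell)$.

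Apply Lemma S1 to each $e^{\mathrm i\langle\psi_\alpha,x\rangle}$, with $z=\mathrm i$, $\sigma=\min(1,A/(2M))$, and $n=C'k$. For a large enough integer constant $C'$, the total added error is at most $\ell^{-5}$. The total weight remains $\ell^{O(1)}$, and every exponent is $s\psi_\alpha$ for some $0\le s\le\sigma$. Taking the real parts of the weights completes the proof. ∎

### 3. Proof of Theorem 1

Write $\omega=\theta h$ with $\|h\|_1=1$. We first work on a single segment $\{1,\dots,\ell\}$. Let $P_0$ be the law with no link and no drift. Put $\bar x=x-p$, $\bar y=y-p$, and

$$S:=\sum_{t=1}^{\ell}\bar x_t\sum_{i<t}h_i\bar y_{t-i}.$$

All exponents of $\ell$ below depend only on $B$ and $A$.

***Step 1: Approximating the score.*** With $n=\lfloor\ell^{1/4}\rfloor$ and $D=\|Q\|_1^2$, define the Landweber inverse filter $W$ and the filter $H$ by

$$\hat W=\frac{\overline{\hat Q}}{D}\sum_{j<n}\Big(1-\frac{|\hat Q|^2}{D}\Big)^j,\qquad H=W*Q.$$

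The filter $W$ is real and supported within $O(n)$ of the origin, and $\|W\|_1=O(n^{3/2})$. Also,

$$1-\hat H=(1-|\hat Q|^2/D)^n\in[0,1].$$

Since $\hat Q$ has finitely many zeros, each of finite order, $\|1-\hat H\|_2^2=O(\ell^{-c_1})$ for some $c_1\in(0,1/2]$.

Let $I$ be the set of integers in $[2\sqrt\ell,\ell-2\sqrt\ell]$, and put

$$S':=\sum_{t\in I}(H*\bar x)_t\,(h*H*\bar y)_t.$$

Under $P_0$, the sequences $\bar x$ and $\bar y$ are independent white noises. Computing a Hilbert–Schmidt norm gives, for finite filters $f,f'$,

$$\mathbb E_0\Big(\sum_{t\in I}(f*\bar x)_t(f'*\bar y)_t\Big)^2\le\ell\,\|f\|_2^2\,\|\hat f'\|_\infty^2,$$

and the same bound holds with $f$ and $f'$ exchanged on the right. The terms of $S$ with $t\notin I$ have total variance $O(\sqrt\ell)$. Replacing the two factors one at a time, we obtain $\mathbb E_0(S-S')^2=O(\ell^{1-c_1})$.

Now $S'$ is a sum of products of an affine function of $Q*x$ and an affine function of $Q*y$. Substitute translates of the approximation in Lemma 1, extending both trains by zero outside the segment. This changes $S'$ by $O(\ell^{-2})$. We obtain a signed measure $\mu$ on pairs $\Psi=(\psi,\chi)$ with

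$$\|\mu\|=\ell^{O(1)},\qquad \mathbb E_0(S-\mu[x,y])^2=O(\ell^{1-c_1}).$$

Each drift in its support has amplitude at most $A/2$, total absolute mass $O(\log\ell)$, and negligible mass outside the segment.

Let $Z_\Psi=\mathbb E_0e^{\langle\psi,x\rangle+\langle\chi,y\rangle}$. The likelihood ratio of $\Psi$ on the segment is $L_\Psi=e^{\langle\psi,x\rangle+\langle\chi,y\rangle}/Z_\Psi$. Both $Z_\Psi$ and $L_\Psi$ are at most $\ell^{O(1)}$. Set $d\nu=Z_\Psi\,d\mu$. Since $\mathbb E_0S=0$, centering $\mu[x,y]$ gives

$$\mathbb E_0\Big(S-\int(L_\Psi-1)\,d\nu\Big)^2=O(\ell^{1-c_1}). \tag{S7}$$

***Step 2: Two priors on a segment.*** Let $\nu_\pm$ be the positive and negative parts of $\nu$. Under the null, draw $\Psi$ from $\theta\nu_++(1-\theta\|\nu_+\|)\delta_0$. Under the alternative, use $\nu_-$ instead, and add $\theta\sum_{i<t}h_i\bar y_{t-i}$ to the target's log-odds.

The link multiplies the likelihood by $1+O(\theta\ell)$ at any drift, and by $1+\theta S+O(\theta^2\ell^2)$ at zero drift. Thus there is a $C_1\ge1$ such that, if $\theta\ell^{C_1}\to0$, both priors are probability measures and the mixture densities relative to $P_0$ satisfy, uniformly,

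$$f_0=1+\theta\int(L_\Psi-1)\,d\nu_+\ge\frac12,$$

$$f_1=1+\theta S+\theta\int(L_\Psi-1)\,d\nu_-+O(\theta^2\ell^{C_1}).$$

By Eq. S7, their chi-squared divergence is $O(\theta^2\ell^{1-c_1}+\theta^4\ell^{2C_1})$. For $\lceil T/\ell\rceil$ independent segments, the Kullback–Leibler divergence is therefore

$$O\big(T\theta^2\ell^{-c_1}+T\theta^4\ell^{2C_1}\big). \tag{S8}$$

Choose $\ell=\lfloor T^{1/(4C_1)}\rfloor$ and $c=c_1/(16C_1)$. For $\theta\le T^{-1/2+c}$, we have $\theta\ell^{C_1}\to0$, and Eq. S8 is $O(T^{-2c}+T^{-1/2+4c})\to0$.

***Step 3: Joining the segments.*** Translate each drawn pair to its segment and add the pairs without truncating them. Under the alternative, also add the constant $-p\sum_i\omega_i$ to the target's drift. The resulting drifts are band-limited and have amplitude at most $A/2+o(1)$. They belong to $\mathcal D(B,A)$ for large $T$.

For fixed draws, compare Eq. 1 with the model of independent segments. Their conditional log-odds differ by $O(T^{-2})$ because of the negligible tails. They differ by at most a further $\theta$ in the first $L$ bins of each segment. A log-odds difference $u$ contributes at most $u^2/8$ to the Kullback–Leibler divergence, so the total is $O(TL\theta^2/\ell)+o(1)\to0$.

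By convexity, Pinsker's inequality, and Eq. S8, the two mixtures in Eq. 1 have total variation distance $o(1)$, uniformly in $\omega$. ∎

### 4. Proof of Lemma 2

Let $s_j=\sum_ta_t^jx_t$. The sequence $a$ has spectrum in $[-B/m,B/m]$, so its pointwise powers $a^j$ belong to $\mathcal B$ for $1\le j\le m$. Assume $s_1\le\kappa m$.

***Step 1: Recovering $x_0$ from power sums.*** We have $1-a_t\ge(Bt/4m)^2$ for $1\le t\le m$, and $a_t\le1-B^2/16$ for $|t|\ge m$. For an integer $D\ge2$, put

$$\Pi(u)=u^{Dm}\prod_{t=1}^m\frac{u-a_t}{1-a_t}=\sum_{j=Dm}^{(D+1)m}\pi_ju^j.$$

Then $\sum_j|\pi_j|\le C_0^m$, where $C_0=32e^2/B^2$. Also, $\Pi(a_0)=1$ and $\Pi(a_t)=0$ for $1\le|t|\le m$. Hence

$$\Big|x_0-\sum_j\pi_js_j\Big|\le mC_0^m(1-B^2/16)^{Dm-1}.$$

Fix $D$ so that this is at most $e^{-(K+1)m}$ for large $m$.

***Step 2: Recovering high power sums from low ones.*** For $|\zeta|<1$, define

$$E(\zeta)=\prod_t(1-\zeta a_t)^{x_t}=\exp\Big(-\sum_{j\ge1}\frac{s_j\zeta^j}{j}\Big),\qquad \Lambda(\zeta)=\sum_{j=1}^m\frac{s_j\zeta^j}{j},\qquad U=1-Ee^{\Lambda}.$$

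Near zero, $U=O(\zeta^{m+1})$ and $-\log(1-U)=\sum_{j>m}s_j\zeta^j/j$. Thus, for $m<j\le(D+1)m$,

$$s_j=\frac{j}{2\pi\mathrm i}\oint_{|\zeta|=1-1/D}\ \sum_{n=1}^D\frac{U(\zeta)^n}{n}\,\frac{d\zeta}{\zeta^{j+1}}. \tag{S9}$$

Let $E_m$ be the degree-$m$ Taylor polynomial of $E$. It is also that of $e^{-\Lambda}$. Replace $U$ in Eq. S9 with $\tilde U=1-E_me^\Lambda$, and call the result $\tilde s_j$.

The $j$th Taylor coefficient of $E$ has modulus at most $(\kappa m)^j/j!$. On the contour, this gives $|E-E_m|\le(e\kappa)^m$ and $|E|,|E_m|\le e^m$. We also have $|e^\Lambda|\le D^m$. Consequently,

$$|s_j-\tilde s_j|\le(C_D\kappa)^m,$$

where $C_D$ depends only on $D$.

On the contour, $e^{\pm\Lambda(\zeta)}=e^{\langle\psi,x\rangle}$ for a complex $\psi\in\mathcal B$ with $|\psi_t|\le a_t\log D$. Express the coefficients of $E_m$ by Cauchy's formula for $e^{-\Lambda}$ on the same contour. This exhibits $\tilde U(\zeta)$ as the transform of a complex measure of total variation at most $m+2$.

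Since $(1-1/D)^{-(D+1)}\le8$, each $\tilde s_j$ is the transform of a measure of total variation at most $jD8^m(m+2)^D$, which is at most $9^m$ for large $m$. Hence $\sum_j\pi_j\tilde s_j$ is the transform of a measure of total variation at most $(9C_0)^m$. Its exponents satisfy $|\psi_t|\le Ma_t$, where $M=2D\log D$.

***Step 3: Passage to small real drifts.*** The real and imaginary parts of each exponent belong to $\mathcal B$. Write $e^{\langle\psi,x\rangle}=e^{u_1}e^{\mathrm iu_2}$, where $|u_1|,|u_2|\le M\kappa m$.

Apply Lemma S1 to both factors, with $\sigma=\epsilon/(2M)$ and $n=\lfloor\delta m\rfloor$. Choose $\delta>0$ so that $(4e/\sigma)^{2\delta}\le e$. The exponents are now real and bounded by $\epsilon a_t$, and the total variation is at most $(9eC_0)^m$. For small $\kappa$, the error in each exponential is at most $3e^{2Mm}(4eM\kappa/\delta)^{\delta m}$.

None of $D,M,\delta$ depends on $\kappa$. We may therefore choose $\kappa$ so that the total errors from Steps 2 and 3 are each at most $e^{-(K+1)m}$. Taking the real part of the measure proves the lemma, with $C_B=\log(9eC_0)$. ∎

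### 5. Proof of Theorem 2

Set

$$\theta=T^{-\gamma},\quad C_2=(L+1)(C_B+1)+2,\quad m=\Big\lfloor\frac{\gamma\log T}{C_2}\Big\rfloor,\quad K=\Big\lceil\frac{3C_2}{\gamma}\Big\rceil.$$

Then $\theta\le e^{-C_2m}$ and $e^{-Km}=O(T^{-3})$. We choose $\epsilon$ below and take $\kappa$ from Lemma 2.

Extend $z=(x,y)$ by zero outside $[1,T]$. Call $z$ *sparse* if $(a*x)_t\le\kappa m$ and $(a*y)_t\le\kappa m$ for all $1\le t\le T$. A *weak interaction* is a product

$$R(z)=\prod_{t=1}^T(1+f_t(z)),$$

where $|f_t|\le2\theta$ and $f_t$ depends only on $x_t,y_{t-1},\dots,y_{t-L}$.

***Step 1: Imitating every weak interaction.*** We construct a positive measure $\Gamma$, and a positive measure $\Gamma_R$ for each $R$, on pairs of drifts in $\mathcal D(B,A/2)$. They will satisfy

$$\Gamma_R[z]=(1+o(1))\,R(z)\,\Gamma[z], \tag{S10}$$

uniformly in $R$ and in sparse $z$.

For each observed coordinate $v$ of $z$, let $\mu_v$ be the translate of the measure in Lemma 2 that approximates $z_v$. It acts on the corresponding neuron only. Expand $f_t$ as a multilinear polynomial, whose coefficients are at most $2^{L+2}\theta$ in modulus. Replace each $z_v$ with $\mu_v$, and products with convolutions. This gives a signed measure $\phi_t$ satisfying

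$$|\phi_t|\le\sigma_t:=2^{L+2}\theta\prod_v(\delta_0+|\mu_v|),$$

where $v$ ranges over the observed coordinates among $x_t,y_{t-1},\dots,y_{t-L}$. Here and below, products of measures are convolutions. The measure $\sigma_t$ does not depend on $R$. For sparse $z$ and large $T$,

$$\phi_t[z]=f_t(z)+O(e^{-Km}),\qquad \sigma_t[z]\le2^{2L+3}\theta e^{(L+1)(C_B+1)m}\le e^{-m}.$$

Partition $[1,T]$ into consecutive blocks of length $m$, the last possibly shorter. For a block $I$, consider the formal series

$$\prod_{t\in I}\frac1{1-s\sigma_t}\qquad\text{and}\qquad\prod_{t\in I}\frac{1+s\phi_t}{1-s\sigma_t}=\prod_{t\in I}\Big(1+\frac{s(\sigma_t+\phi_t)}{1-s\sigma_t}\Big).$$

All their coefficients are positive measures. Let $\Gamma_I$ and $\Gamma_{I,R}$ be the respective sums of the coefficients of $s^0,\dots,s^{K-1}$.

Take transforms at a sparse $z$. Both series become analytic functions bounded by an absolute constant on $|s|\le e^m/(2m)$, with values $1+o(1)$ at $s=1$. By Cauchy's estimate, truncation changes these values by $O((2me^{-m})^K)$. Therefore

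$$\Gamma_{I,R}[z]=\big(1+O(m^Ke^{-Km})\big)\,\Gamma_I[z]\prod_{t\in I}(1+f_t(z)).$$

Convolving over the blocks gives Eq. S10.

Each block contributes at most $K(L+1)$ drifts. Each of these is bounded by a translate of $\epsilon a$ centered within $L$ of the block. Since $a_t\le\min\{1,(2m/Bt)^2\}$, the total amplitude is at most $C_B'K(L+1)\epsilon$ once $m\ge L$, where $C_B'$ depends only on $B$. Choose $\epsilon$ so that this is at most $A/2$.

Now repeat the construction using only the coordinates of $y$. This gives measures $\Gamma'$ and $\Gamma'_R$ on source drifts alone, which satisfy Eq. S10 for weak interactions depending only on $y$.

***Step 2: Two priors.*** Let $\|\omega\|_1\le\theta$ and $u_t=\sum_i\omega_iy_{t-i}$. Let $P_0$ be the law on $[1,T]$ with no link and no drift, and let $Z(\psi,\chi)=\mathbb E_0e^{\langle\psi,x\rangle+\langle\chi,y\rangle}$. The likelihood ratio of Eq. 1 is

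$$\frac{P_{\omega,\psi,\chi}(z)}{P_0(z)}=\frac{e^{\langle\psi,x\rangle+\langle\chi,y\rangle}}{Z(\psi,\chi)}\,\frac{R(z)}{R_\psi(y)},$$

where

$$R(z)=\prod_te^{x_tu_t},\qquad R_\psi(y)=\prod_t\frac{1-p+pe^{\psi_t+u_t}}{1-p+pe^{\psi_t}}.$$

Every factor lies in $[e^{-\theta},e^\theta]$, so $R$ and $R_\psi$ are weak interactions.

Use the drift $(\psi,\chi_1+\chi_2)$, with priors proportional to

$$
\begin{aligned}
\text{null:}&\quad Z(\psi,\chi_1+\chi_2)\,\Gamma_R(d\psi,d\chi_1)\,\Gamma'(d\chi_2),\\
\text{alternative:}&\quad Z(\psi,\chi_1+\chi_2)\,\Gamma(d\psi,d\chi_1)\,\Gamma'_{R_\psi}(d\chi_2).
\end{aligned}
$$

These are finite, nonzero, positive measures, and the drifts lie in $\mathcal D(B,A)$. The kernel $\Gamma'_{R_\psi}$ is measurable in $\psi$, because it is polynomial in the coefficients of the interaction.

By Eq. S10, both mixture densities equal a normalizing constant times

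$$(1+o(1))\,R(z)\,\Gamma[z]\,\Gamma'[y],$$

uniformly over sparse $z$. If both mixtures give the sparse set probability $1-o(1)$, the ratio of the normalizing constants tends to one. Their total variation distance then tends to zero.

***Step 3: Probability of sparsity.*** Under every law involved, each conditional firing probability is at most $pe^{A+1}$. Also, $\sum_ta_t=2\pi m/B$. Chernoff's bound with parameter $s=(K+1)/\kappa$ gives

$$P\big((a*x)_t>\kappa m\big)\le\exp\Big(-(K+1)m+pe^{A+1+s}\,\frac{2\pi m}{B}\Big),$$

and likewise for $y$. For $p\le p_0:=Be^{-A-1-s}/(2\pi)$, this is at most $e^{-Km}=O(T^{-3})$. A union bound completes the proof. ∎

### 6. Proof of Proposition 1

Write $\theta=\|\omega\|_1$.

***Part i.*** Put $P=L+1$ and choose $i$ with $|\omega_i|\ge\theta/L$. Divide the recording into blocks of length $(n+1)P$, each indexed from zero. For $j\in\{0,i\}$, let $E_j$ be the following event in a block: the source fires exactly at the multiples of $P$, and from position $P$ onward the target fires exactly at positions congruent to $j$ modulo $P$. Then

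$$\log\frac{\Pr(E_i)}{\Pr(E_0)}=n\omega_i+\sum_{k=1}^n(\psi_{kP+i}-\psi_{kP}).$$

The last sum is a linear combination, with bounded coefficients, of partial sums of $e^{2\pi\mathrm ijt/P}\psi_t$ for $1\le j\le L$. Since $B<2\pi/P$, the spectra of these sequences avoid a fixed neighborhood of zero. Convolve each with a summable filter whose Fourier series equals $(1-e^{-\mathrm i\xi})^{-1}$ near its spectrum. This exhibits it as the difference sequence of a bounded sequence. The last sum is therefore bounded by a constant $C_3$, uniformly in $n$, the block, and the drift.

Take $n=\lfloor c'\log T\rfloor$, with $c'$ small enough that both events have probability at least $T^{-1/2}$. Events in different blocks are independent. By Chebyshev's inequality, their counts $N_i,N_0$ are $1+o_P(1)$ times their means. Hence, uniformly,

$$|\log(N_i/N_0)-n\omega_i|\le C_3+o_P(1).$$

Rejecting when $|\log(N_i/N_0)|>C_3+1$ proves the claim for large $C$.

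***Part ii.*** Fix a real, even filter $F$ such that $\hat F$ is smooth, nonnegative, zero on a neighborhood of $[-1,1]$, and not identically zero. Let $h=\omega/\theta$ and $k=F*h$. By compactness,

$$\sum_ih_ik_i=\frac1{2\pi}\int|\hat h|^2\hat F\ge c_L>0.$$

Use the statistic $Z=\sum_{t=1}^Tx_t(k*y)_t$, extending $y$ by zero.

The function $u\mapsto\operatorname{logit}^{-1}(\operatorname{logit}p+u)$ is analytic near $[-A,A]$. On that interval, it is therefore within $O(e^{-b'/B})$ of a polynomial of degree $\lfloor1/B\rfloor$, for some $b'=b'(A,p)>0$. This polynomial of $\chi$ has spectrum in $[-1,1]$. Thus $\|k*\lambda^y\|_\infty=O(e^{-b'/B})$.

Let $v_t^x,v_t^y$ be the Bernoulli variances in the absence of the link. They are bounded below in terms of $A$ and $p$. For $1\le i\le L$ and $t>L$,

$$\operatorname{Cov}(x_t,y_{t-i})=v_t^xv_{t-i}^y\,\omega_i+O(\theta^2),$$

and the covariance is zero at all other lags. Bernstein's inequality gives $v^y_{t-i}=v^y_t+O(B)$. Consequently,

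$$\mathbb EZ=\theta\sum_tv_t^xv_t^y\sum_ih_ik_i+O\big(T\theta(B+\theta)+Te^{-b'/B}+1\big).$$

Under the null, the same statistic has mean $O(Te^{-b'/B}+1)$.

Generate the spikes from independent uniform variables. Changing one of them changes $Z$ by $O(1)$, so the Efron–Stein inequality gives $\operatorname{Var}Z=O(T)$. For small $b$ and large $C$, thresholding $Z$ at a small fixed multiple of $T\theta$ makes both error probabilities at most $0.05$, by Chebyshev's inequality. ∎
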